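# On the Duration of the Equivalence Between Momentum and Standard Stochastic Gradient Methods for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Ying and Sayed showed that, for strongly convex risks, momentum stochastic gradient iterates stay close at all times to standard stochastic gradient iterates with a re-scaled step-size $\mu$. We determine how far this equivalence extends when the strong convexity constant $\nu$ is small or zero. We assume a fixed momentum parameter, independent samples, convex losses with Lipschitz gradients, a third-moment condition on the noise, and a risk whose Hessian is $\alpha$-Hölder, $0\le\alpha\le1$. For small $\mu$, the worst-case mean-square distance after $n$ iterations, over all dimensions, has exact order

$$\mu^2+\mu^{3+\alpha}\min\{n,\,1/(\mu\nu)\}.$$

With a Lipschitz Hessian and no strong convexity, the two methods therefore agree for $o(\mu^{-4})$ iterations. Further smoothness does not extend this range. We construct one infinitely differentiable convex problem in three variables on which, for every fixed positive momentum and all small step-sizes, the methods separate after order $\mu^{-4}$ iterations and settle near different minimizers. The selected minimizer is an explicit function of the momentum parameter.

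## 1. Introduction

Consider the problem of minimizing a risk

$$J(w)=\mathbb E\,Q(w;\theta),\qquad w\in\mathbb R^M,$$

from independent copies $\theta_1,\theta_2,\dots$ of $\theta$. The standard stochastic gradient method with constant step-size $\mu$ is

$$x_{i+1}=x_i-\mu\nabla Q(x_i;\theta_{i+1}).\tag{1}$$

Let $w_i$ be the iterates of the heavy-ball or Nesterov method on the same samples, with momentum parameter $\beta$ and step-size $(1-\beta)\mu$. For $\nu$-strongly convex risks with Lipschitz Hessian, and under conditions on the noise, Yuan, Ying and Sayed (2016) bound $\mathbb E\|w_i-x_i\|^2$ by $O(\mu^{3/2})$ at all times and by $O(\mu^2)$ in steady state.

### 1.1 Duration of the Equivalence

That analysis needs $\mu=O(\nu)$, and its constants diverge as $\nu\to0$. It does not cover unregularized or very weakly regularized problems, where small discrepancies can accumulate. We ask how fast they accumulate, and prove three results for fixed $\beta$ and small $\mu$.

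1. For smooth convex losses, under the noise and Hessian conditions of Section 2, the mean-square distance is $O(\mu^2+\mu^{3+\alpha}\min\{n,1/(\mu\nu)\})$. The constant does not depend on $\nu$, $n$ or the dimension (Theorem 1).
2. This order is attained for every $n$ and all $\alpha,\nu\in[0,1]$, by problems that depend on the parameters and have dimension $2n^2+1$ (Theorem 2).
3. On one fixed smooth convex problem in $\mathbb R^3$, the standard method stays near the minimizer $(0,0,0)$ at which it starts. Over order $\mu^{-4}$ iterations, the heavy-ball method moves from there towards the minimizer $(0,0,\beta/(1+\beta))$. Nesterov's method obeys a similar formula (Theorem 3).

### 1.2 Related Works in the Literature

The re-scaling by $1-\beta$ appears in Tugay and Tanik (1989) and Wiegerinck et al. (1994). The pathwise formulation that we study is due to Yuan et al. (2016). They require convexity of the risk only, whereas we require it of each loss and drop strong convexity. Lee et al. (2026) show, for strongly convex risks, that the two methods have the same Gaussian limit at scale $\sqrt\mu$.

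Without strong convexity, the comparisons known to us cover shorter horizons. Kovachki and Stuart (2021) treat deterministic recursions over $O(\mu^{-1})$ iterations. The closest work is R. Wang et al. (2024). They prove weak approximation over $O(\mu^{-1})$ iterations, and a common limit in distribution over $O(\mu^{-2})$ iterations near a manifold of minimizers. Their results allow non-convex risks. For convex losses, Theorem 1 gives a mean-square comparison over a much longer horizon with no manifold assumption, and Theorems 2 and 3 show where that horizon ends.

Noise-induced motion along minimizers is studied by Katzenberger (1991), Blanc et al. (2020) and Li et al. (2022). Gitman et al. (2019) show that, on quadratics and after re-scaling, momentum affects the stationary covariance at second order in the step-size. Our three-dimensional example turns this second-order effect into a displacement of order one while preserving convexity. In contrast, momentum leaves the limiting direction unchanged for linear classification on separable data (B. Wang et al., 2022).

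Several of our tools are familiar. Co-coercivity drives the stability analyses of Hardt et al. (2016) and, with momentum, Lei et al. (2026). A direct argument of that type gives an error of order $\mu^3$ per iteration, which is the case $\alpha=0$ of Theorem 1. The additional factor $\mu^\alpha$ comes from a cancellation, which we obtain by the perturbed test function method (Kushner and Yin, 2003). Letting the dimension grow with the horizon is a common device in lower bounds; see Bassily et al. (2020).

### 1.3 Outline of Paper

Section 2 states the assumptions and Section 3 rewrites the momentum recursion. Section 4 gives the matching bounds, and Section 5 gives the three-dimensional example. The longer proofs are in the appendices.

## 2. Stochastic Gradient Algorithms

Both methods start from the same deterministic point $x_0=w_0$. We assume that $J$ is finite and that $\nabla J=\mathbb E\nabla Q$.

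**Assumption 1 (Conditions on loss and risk).** Each $Q(\cdot\,;\theta)$ is convex with $\delta$-Lipschitz gradient. The risk is $\nu$-strongly convex for some $\nu\in[0,\delta]$, and $J(w_0)-\inf J\le\Phi$.

The value $\nu=0$ is allowed, and the infimum need not be attained.

**Assumption 2 (Conditions on gradient noise).** For all $w$ and $\theta$,

$$\|\nabla Q(w;\theta)-\nabla J(w)\|\le\sigma(\theta)+\gamma\|\nabla J(w)\|,\qquad \mathbb E\,\sigma(\theta)^3\le\sigma_s^3 ,$$

where $\sigma(\theta)\ge0$ and $\gamma\ge 0$.

**Assumption 3 (Conditions on Hessian).** The Hessian $H=\nabla^2J$ exists and is continuous. For some $\alpha\in[0,1]$, it satisfies $\|H(w)-H(w')\|\le\kappa\|w-w'\|^\alpha$.

For $\alpha=0$ this inequality is automatic with $\kappa=\delta$. All three assumptions hold with $\alpha=1$ for logistic regression with bounded features, with or without quadratic regularization. They also hold for least-mean-squares problems with bounded regressors and measurement noise of finite third moment.

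We use two standard facts (Nesterov, 2004, Section 2.1). If $q$ is convex with $\delta$-Lipschitz gradient, then

$$D_q(a,b):=q(a)-q(b)-\langle\nabla q(b),a-b\rangle\ge\frac1{2\delta}\|\nabla q(a)-\nabla q(b)\|^2.\tag{2}$$

Moreover, under Assumption 1,

$$2\nu\,(J(w)-\inf J)\le\|\nabla J(w)\|^2\le2\delta\,(J(w)-\inf J).\tag{3}$$

## 3. Momentum Acceleration

### 3.1 Momentum Stochastic Gradient Method

We use the unified recursion of Yuan et al. (2016):

$$\begin{aligned}
\psi_i&=w_i+\beta_1(w_i-w_{i-1}),\\
w_{i+1}&=\psi_i-\mu_m\nabla Q(\psi_i;\theta_{i+1})+\beta_2(\psi_i-\psi_{i-1}),
\end{aligned}\qquad \mu_m=(1-\beta)\mu .\tag{4}$$

Here $\beta\in[0,1)$ is fixed. The heavy-ball method has $(\beta_1,\beta_2)=(0,\beta)$ and Nesterov's method has $(\beta_1,\beta_2)=(\beta,0)$. For $\beta=0$, both reduce to (1).

We start at rest, with $w_{-1}=\psi_{-1}=w_0$. The convention of Yuan et al. amounts to withholding the first sample from (1). Since gradient steps are nonexpansive for $\mu\le2/\delta$, this changes each later $x_i$ by at most $\mu\|\nabla Q(w_0;\theta_1)\|$.

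Write

$$g_i=\nabla Q(\psi_i;\theta_{i+1}),\qquad h_i=\nabla Q(x_i;\theta_{i+1}).$$

Set $\beta'=\beta$ for the heavy-ball method and $\beta'=\beta^2$ for Nesterov's method. The next lemma is the change of variables of Yuan et al., in a different normalization.

**Lemma 1 (Extended recursion).** *Let $m_i=(w_{i-1}-w_i)/\mu_m$ and $z_i=w_i-\mu\beta m_i$. Then $z_0=w_0$, $m_0=0$, and*

$$z_{i+1}=z_i-\mu g_i,\qquad m_{i+1}=\beta m_i+g_i,\qquad \psi_i=z_i+\mu\beta' m_i.\tag{5}$$

**Proof.** Both variants satisfy $w_{i+1}-w_i=\beta(w_i-w_{i-1})-\mu_mg_i$, which is the recursion for $m_i$. Hence $z_{i+1}-z_i=-\mu(m_{i+1}-\beta m_i)=-\mu g_i$. Finally, $\psi_i-z_i=\mu(\beta-\beta_1(1-\beta))m_i$. ∎

### 3.2 Stability of Gradient Moments

For $n\ge1$, define the effective horizon

$$N=\min\{n,\,1/(\mu\nu)\},$$

with $N=n$ when $\nu=0$. We also introduce

$$\Gamma_i=\|\nabla J(x_i)\|+\|\nabla J(z_i)\|,\qquad \Lambda_i=\Gamma_i+\|m_i\|+\|g_i\|+\|h_i\|,$$

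$$R_i=\mu^3\Gamma_i^2+\mu^4\Lambda_i^2+\mu^3\Lambda_i^2\min\{1,(\mu\Lambda_i)^\alpha\}.$$

The quantity $R_i$ will bound the error made in one iteration of the comparison.

**Lemma 2 (Gradient moments).** *Let Assumptions 1 and 2 hold, and let $\alpha\in[0,1]$. There are $C,\mu_0>0$, depending only on $\beta,\delta,\gamma,\sigma_s,\Phi$, such that for $\mu\le\mu_0$ and $n\ge1$,*

$$\mathbb E\Lambda_n^2\le C(1+\mu^2N),\qquad \sum_{i=0}^{n-1}(1-\mu\nu)^{n-1-i}\,\mathbb ER_i\le C(\mu^2+\mu^{3+\alpha}N).$$

**Proof.** See Appendix A. ∎

## 4. Equivalence in the Convex Case

### 4.1 Upper and Lower Bounds

**Theorem 1 (Equivalence for convex losses).** *Let Assumptions 1–3 hold. There are $C,\mu_0>0$, depending only on $\beta,\delta,\gamma,\sigma_s,\kappa,\Phi$, such that for either momentum variant, all $\mu\le\mu_0$ and all $n\ge1$,*

$$\mathbb E\|w_n-x_n\|^2\le C\,(\mu^2+\mu^{3+\alpha}N).\tag{6}$$

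**Proof.** See Appendix B. ∎

The proof uses convexity to reduce the effect of momentum to the change in $J(z_i)-J(x_i)$ when both arguments are shifted by the same small vector. The first two Taylor terms of this change telescope over time, up to controlled errors.

**Theorem 2 (Matching lower bound).** *Fix $\beta\in(0,1)$ and either momentum variant. There are $c,\mu_0>0$, depending only on $\beta$, with the following property. For all $\alpha,\nu\in[0,1]$, $\mu\le\mu_0$ and $n\ge1$, there is a problem in dimension $2n^2+1$ that satisfies Assumptions 1–3 with these $\alpha,\nu$ and with*

$$\delta=5,\qquad \gamma=0,\qquad \sigma_s=2,\qquad \kappa=1,\qquad \Phi=0,$$

*and for which, with probability at least $1/2$,*

$$\|w_n-x_n\|^2\ge c\,(\mu^2+\mu^{3+\alpha}N).$$

**Proof.** See Appendix C. ∎

### 4.2 Interpretation of Equivalence Result

Take $\alpha=1$, as in Yuan et al. (2016), and consider the worst case over the class in Theorem 2. As $\mu\to0$, each of the following conditions is necessary and sufficient.

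| Worst-case $\mathbb E\Vert w_n-x_n\Vert^2$ | At time $n$, with $\nu=0$ | At all times, with $\nu>0$ |
|---|---|---|
| $O(\mu^2)$ | $n=O(\mu^{-2})$ | $\mu=O(\nu)$ |
| $o(\mu)$ | $n=o(\mu^{-3})$ | $\mu^2=o(\nu)$ |
| $o(1)$ | $n=o(\mu^{-4})$ | $\mu^3=o(\nu)$ |

For $\alpha=0$, each horizon is shorter by a factor $\mu$. The Lipschitz condition on the Hessian is thus worth exactly one power of the step-size.

## 5. Failure of Equivalence on a Fixed Problem

The problems in Theorem 2 are high-dimensional and vary on the length scale $\mu$. This leaves open whether a fixed smooth convex problem always enjoys equivalence at all times. We now show that it need not.

Write $w=(u_1,u_2,y)$. For a small absolute constant $a>0$, put $b=3a/5+2a^2$ and

$$J_0(w)=\tfrac12u_1^2+2u_2^2+a\,y\,(u_2^4-u_1^4)+\Big(by^2-\frac a5\,y\Big)(u_1^6+u_2^6).$$

To extend this polynomial to a globally convex function, choose:

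- an even convex $C^\infty$ function $\omega$, with $\omega=0$ on $[-2,2]$, $\omega''>0$ on $(2,3)$ and $\omega'=1$ on $[3,\infty)$;
- a $C^\infty$ cutoff $\chi$, equal to $1$ for $\|w\|\le7$ and to $0$ for $\|w\|\ge8$.

For a large absolute constant $L$, and $\theta=(\theta^{(1)},\theta^{(2)})$ uniform on $\{\pm1\}^2$, define

$$Q(w;\theta)=\chi(w)J_0(w)+\omega(y)+L\,\omega(\|w\|/3)+\theta^{(1)}u_1+2\theta^{(2)}u_2.\tag{7}$$

Finally, set $k=9a/2$ and

$$\tau=\frac{\beta'}{1-\beta}-\frac{2\beta'^2}{1-\beta^2}=
\begin{cases}\dfrac{\beta}{1+\beta}&\text{(heavy-ball)},\\[3mm]
\dfrac{\beta^2(1+2\beta)}{1+\beta}&\text{(Nesterov)}.\end{cases}\tag{8}$$

**Theorem 3 (Momentum selects the minimizer).** *The constants $a$ and $L$ can be fixed so that the following statements hold.*

*(a) The four losses (7) are convex and $C^\infty$, with bounded derivatives of every positive order. The minimizers of their risk form the segment $\{(0,0,y):|y|\le2\}$.*

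*(b) Fix $\beta\in[0,1)$ and either variant. Run (4) from $w_0=0$ on the losses $Q(w;\theta)+\frac\nu2\|w\|^2$, where $0\le\nu\le\mu^3$. There are $C,\mu_0>0$, depending only on $\beta$, such that for $\mu\le\mu_0$,*

$$\sup_{n\ge0}\mathbb E\|w_n-(0,0,\bar y_n)\|^2\le C\sqrt\mu,\qquad
\bar y_n=\frac{k\mu^3\tau}{k\mu^3+\nu}\Big(1-(1-k\mu^4-\mu\nu)^n\Big).$$

**Proof.** See Appendix D. ∎

Take $\nu=0$. The case $\beta=0$ gives $\sup_n\mathbb E\|x_n\|^2=O(\sqrt\mu)$. Consequently, for every $\beta\in(0,1)$ and $t>0$,

$$\lim_{\mu\to0}\mathbb E\|w_n-x_n\|^2=\tau^2(1-e^{-kt})^2>0\qquad\text{at } n=\lfloor t/\mu^4\rfloor .$$

The standard method stays near the origin for every small step-size and at every time. Therefore no other vanishing step-size, deterministic change of time index, or coupling of the samples removes this gap.

Taking $\nu=\mu^3$ instead gives a steady-state distance that tends to $k\tau/(k+1)$. The threshold $\mu^3=o(\nu)$ is thus already sharp in dimension three.

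The mechanism can be described informally. The fourth moments of $u_1$ and $u_2$ agree at order $\mu^2$. They differ at order $\mu^3$, by an amount that depends on $\tau$, and this difference acts as a force on $y$. Convexity requires a curvature in $y$ only of order $u_1^6+u_2^6$, whose mean is also of order $\mu^3$. The force therefore displaces $y$ by order one, at a speed of order $\mu\cdot\mu^3$ per iteration.

## 6. Conclusion

For fixed momentum and under Assumptions 1–3, the bound (6) is the exact worst-case order of the mean-square distance between momentum and standard stochastic gradient iterates. With a Lipschitz Hessian, the equivalence lasts for $o(\mu^{-4})$ iterations. On the scale $\mu^{-4}$, momentum can change which minimizer of a smooth convex risk is selected. We have not determined the sharp dependence on $1-\beta$, or the sharp horizon in fixed dimension when $\alpha<1$.

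## Appendix A. Proof of Lemma 2

In all appendices, $\mu_0\le1$ is reduced as needed and $C$ may change from line to line. The symbol $\mathbb E_i$ denotes expectation given $\theta_1,\dots,\theta_i$. When the index $i$ is omitted, a superscript $+$ denotes the value at $i+1$.

Put $\rho=1-\mu\nu$ and $S[X]=\sum_{i<n}\rho^{n-1-i}\,\mathbb EX_i$. Then

$$S[1]\le N,\qquad S[X^+-\rho X]=\mathbb EX_n-\rho^n\,\mathbb EX_0.\tag{9}$$

All expectations below are finite, by Assumption 2 and the linear growth of $\nabla J$.

Let $\bar\beta=(1+\beta)/2$. Assumption 2 and (5) give

$$\|g_i\|,\ \|h_i\|\le\sigma(\theta_{i+1})+(1+\gamma)(\Gamma_i+\delta\mu\|m_i\|).$$

For small $\mu$ it follows that $\|m_{i+1}\|\le\bar\beta\|m_i\|+\sigma(\theta_{i+1})+(1+\gamma)\Gamma_i$. Hence

$$\Lambda_i\le C(a_i+b_i),\qquad a_i=\sum_{j=0}^i\bar\beta^{\,i-j}\Gamma_j,\qquad b_i=\sum_{j=0}^i\bar\beta^{\,i-j}\sigma(\theta_{j+1}).\tag{10}$$

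Minkowski's inequality gives $\mathbb Eb_i^3\le C$, and Cauchy–Schwarz gives $a_i^2\le C\sum_{j\le i}\bar\beta^{\,i-j}\Gamma_j^2$. For small $\mu$ we have $\rho\ge(1+\bar\beta)/2$. Exchanging the order of summation then yields

$$S[a^2]\le CS[\Gamma^2],\qquad S[\Lambda^2]\le C(S[\Gamma^2]+N).\tag{11}$$

Let $\phi=J(x)+J(z)-2\inf J$. Smoothness, the bound $\|\nabla J(\psi)-\nabla J(z)\|\le\delta\mu\|m\|$, and (3) give

$$\begin{aligned}
\mathbb E_i\phi^+&\le\phi-\mu\big(\|\nabla J(x)\|^2+\|\nabla J(z)\|^2\big)+C\mu^2\,\mathbb E_i\Lambda^2\\
&\le\rho\phi-\tfrac14\mu\Gamma^2+C\mu^2\,\mathbb E_i\Lambda^2 .
\end{aligned}$$

Apply (9) and (11), and absorb $C\mu^2S[\Gamma^2]$ into the left side. This gives

$$\mathbb E\phi_n+\mu S[\Gamma^2]\le C(1+\mu^2N).\tag{12}$$

Since $\Gamma^2\le4\delta\phi$ and $N$ is nondecreasing in $n$, we get $\mathbb E\Gamma_j^2\le C(1+\mu^2N)$ for every $j\le n$. The first claim now follows from (10).

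For the second claim, consider the cases $a_i\ge b_i$ and $a_i<b_i$ in (10). They give

$$\mu^3\Lambda_i^2\min\{1,(\mu\Lambda_i)^\alpha\}\le C\mu^3a_i^2+C\mu^{3+\alpha}b_i^{2+\alpha}.$$

By (11) and (12), $S[R]\le C\mu^3S[\Gamma^2]+C\mu^{3+\alpha}N\le C(\mu^2+\mu^{3+\alpha}N)$. ∎

## Appendix B. Proof of Theorem 1

Write

$$e=z-x,\quad p=\nabla J(z)-\nabla J(x),\quad K=H(z)-H(x),\quad \Delta=\|\nabla Q(z;\theta_{i+1})-h\|,$$

and $\bar g=\mathbb E_ig=\nabla J(\psi)$. We have

$$\|p\|\le\min\{\Gamma,\mathbb E_i\Delta\},\qquad \|g-h\|\le\Delta+\delta\mu\Lambda,\qquad \|\bar g\|\le\Gamma+\delta\mu\|m\|.$$

Call a quantity *negligible* if its absolute value is at most

$$C\,\mathbb E_i\big[\mu^2\|p\|\Gamma+\mu^2\Delta^2+R\big],$$

and write $\approx$ for equality up to a negligible term. Since $\mu^3\Lambda\Delta\le\mu^2\Delta^2+\mu^4\Lambda^2$, the following three quantities are negligible:

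$$\mu^3\,\mathbb E_i[\Lambda\|g-h\|],\qquad \mu^3\|m\|\|p\|,\qquad \mu^3\|m\|\|\bar g-\nabla J(x)\|.\tag{13}$$

Let $\epsilon=\min\{1,(\mu\Lambda)^\alpha\}$. Under a displacement of length at most $\mu\Lambda$, the Hessian changes by $O(\epsilon)$. The first-order Taylor remainder of $\nabla J$ is then $O(\mu\Lambda\epsilon)$, and the second-order remainder of $J$ is $O(\mu^2\Lambda^2\epsilon)$. Recall that $\mu^3\Lambda^2\epsilon\le R$.

Define $\mathcal LX=\mathbb E_iX^+-\rho X$ and

$$\begin{aligned}
A&=\mu^2\langle p,m\rangle, & B&=\mu^3\langle m,Km\rangle, & T&=\mu^3\,\mathbb E_i\langle g,Kg\rangle,\\
P&=\mu\,(J(z)-J(x)), & U&=\mu^3\langle m,H(z)\nabla J(x)\rangle, & W&=\mu^3\langle m,H(x)\nabla J(x)\rangle .
\end{aligned}$$

**Step 1: the distance recursion.** Let $q=Q(\cdot\,;\theta_{i+1})$ and $d=\mu\beta'm$, so that $g=\nabla q(z+d)$. Expanding the definition in (2) gives the identity

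$$\langle e,g-h\rangle=D_q(x+d,z+d)+D_q(z,x)+[q(z+d)-q(x+d)]-[q(z)-q(x)].$$

The first term on the right has conditional mean $D_J(x+d,z+d)\ge\nu\|e\|^2/2$. The second is at least $\Delta^2/(2\delta)$. For the remaining terms, Taylor expansion in $d$ gives

$$2\mu\big([J(z+d)-J(x+d)]-[J(z)-J(x)]\big)\approx2\beta'A+\beta'^2B.$$

Now $e^+=e-\mu(g-h)$, and $\mu^2\mathbb E_i\|g-h\|^2$ is negligible. Therefore

$$\mathcal L\|e\|^2\le-\frac\mu\delta\,\mathbb E_i\Delta^2-2\beta'A-\beta'^2B+\text{negligible}.\tag{14}$$

**Step 2: five increment relations.** We claim that

$$\begin{aligned}
\mathcal LU&\approx-(1-\beta)U,\\
\mathcal LW&\approx-(1-\beta)W,\\
\mathcal LP&\approx\tfrac12T-\beta'U,\\
\mathcal LB&\approx-(1-\beta^2)B+2\beta(U-W)+T,\\
\mathcal LA&\approx-(1-\beta)A-\beta(U-W)-T.
\end{aligned}\tag{15}$$

In each relation we may replace $\rho$ by $1$. Indeed, $\mu\nu$ times $U$, $W$ or $B$ is $O(\mu^4\Lambda^2)$, and $\mu\nu A$ is covered by (13). For $P$, convexity gives $|J(z)-J(x)|\le\|e\|\Gamma$, and strong convexity gives $\nu\|e\|\le\|p\|$. Hence $\mu\nu|P|\le\mu^2\|p\|\Gamma$.

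For $U$, we have

$$H(z^+)\nabla J(x^+)=H(z)\nabla J(x)+O(\Lambda\epsilon+\mu\Lambda).$$

Thus $\mathbb E_iU^+\approx\beta U+\mu^3\langle\bar g,H(z)\nabla J(x)\rangle$. The last term is $O(\mu^3\Gamma^2+\mu^4\Lambda^2)$, so it is negligible. The argument for $W$ is the same.

For $P$, Taylor expansion and (13) give

$$\mathbb E_iP^+\approx P-\mu^2\langle\nabla J(z),\bar g\rangle+\mu^2\|\nabla J(x)\|^2+\tfrac12T.$$

Substitute $\bar g=\nabla J(z)+\mu\beta'H(z)m+O(\mu\Lambda\epsilon)$. The third relation follows because $\big|\|\nabla J(z)\|^2-\|\nabla J(x)\|^2\big|\le\|p\|\Gamma$ and $\mu^3\langle m,H(z)\nabla J(z)\rangle\approx U$.

For $B$ and $A$, use $K^+=K+O(\epsilon)$ and $p^+=p-\mu Kg+O(\mu\|g-h\|+\mu\Lambda\epsilon)$. With $m^+=\beta m+g$, these give

$$\begin{aligned}
\mathbb E_iB^+&\approx\beta^2B+2\beta\mu^3\langle m,K\bar g\rangle+T,\\
\mathbb E_iA^+&\approx\beta A+\mu^2\langle p,\bar g\rangle-\beta\mu^3\langle m,K\bar g\rangle-T.
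\end{aligned}$$

By (13) and the bound on $\bar g$, we have $\mu^3\langle m,K\bar g\rangle\approx U-W$ and $\mu^2\langle p,\bar g\rangle\approx0$. This proves (15).

**Step 3: summation.** The system (15) is triangular and can be solved successively for $U,W,T,B,A$. Hence there is a linear combination $G$ of $U,W,P,B,A$, with coefficients depending only on $\beta$ and the variant, such that

$$\mathcal LG\approx2\beta'A+\beta'^2B.$$

Set $V=\|e\|^2+G$. By (14),

$$\mathcal LV\le-\frac\mu\delta\,\mathbb E_i\Delta^2+C\,\mathbb E_i\big[\mu^2\|p\|\Gamma+\mu^2\Delta^2+R\big].$$

Young's inequality gives $C\mu^2\|p\|\Gamma\le\frac{\mu}{2\delta}\mathbb E_i\Delta^2+C'\mu^3\Gamma^2$. For small $\mu$ we conclude that $\mathcal LV\le C\,\mathbb E_iR$. Since $V_0=0$, relation (9) and Lemma 2 yield

$$\mathbb EV_n\le C(\mu^2+\mu^{3+\alpha}N).$$

Finally, $|G|\le C(\mu\|e\|\Lambda+\mu^2\Lambda^2)\le\frac12\|e\|^2+C\mu^2\Lambda^2$, and $\|w-z\|\le\mu\Lambda$. Therefore

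$$\mathbb E\|w_n-x_n\|^2\le4\,\mathbb EV_n+C\mu^2\,\mathbb E\Lambda_n^2,$$

and the first bound in Lemma 2 gives (6). ∎

## Appendix C. Proof of Theorem 2

Each sample will disturb a new pair of coordinates. The momentum method then evaluates a gradient at a point that the standard method never visits, and we place a small force there.

**Step 1: construction.** Let $\mathbf 1=(1,1)$. Since $0<1-\beta'<1$, we can choose an even $C^\infty$ function $b:\mathbb R^2\to[0,1]$ such that $b((1-\beta')\mathbf 1)=1$ and $b$ has compact support in

$$\{(s,t):|t|>s^2\}.$$

Choose also a $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ with $\zeta(0)=0$ and $\zeta=1$ on $[1,\infty)$. For $u=(u_1,\dots,u_{n^2})$ with blocks $u_j\in\mathbb R^2$, set

$$\Xi(u)=\zeta\Big(\sum_jb(u_j)^2\Big).$$

The first three derivatives of $\Xi$ are bounded independently of $n$. To see this, note that they vanish where the inner sum is at least $1$. Elsewhere, the gradient of that sum has norm at most $2\sup\|\nabla b\|$. Its second and third derivatives are block diagonal, so their operator norms are at most the largest block norm. The chain rule gives the claim.

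It follows that the second and third derivatives of $(u,y)\mapsto\Xi(u)\sin y$ have operator norm at most some $C_0\ge1$ depending only on $\beta$. Put $\varepsilon=1/(2C_0)$.

Suppose first that $N\ge\mu^{-1-\alpha}$, and set

$$\lambda=\frac{2}{\mu N}\in[2\nu,2],\qquad Y=(\mu^{3+\alpha}N)^{1/2}\ge\mu .$$

Let $\theta=(j,\varsigma)$ be uniform on $\{1,\dots,n^2\}\times\{\pm1\}$. With $w=(u,y)$ and $w_0=0$, define

$$Q(w;\theta)=\frac12\sum_lu_l^{\mathsf T}\begin{pmatrix}2&0\\0&4\end{pmatrix}u_l+\frac\lambda2y^2-\varepsilon\mu^{2+\alpha}\,\Xi(u/\mu)\sin(y/Y)-\varsigma\langle\mathbf 1,u_j\rangle.\tag{16}$$

If $N<\mu^{-1-\alpha}$, omit the third term and take $\lambda=2$.

In a direction $(v,t)$, the second derivative of the third term has absolute value at most

$$\varepsilon C_0\mu^{2+\alpha}\big(\|v\|^2/\mu^2+t^2/Y^2\big)\le\tfrac12\|v\|^2+\tfrac14\lambda t^2.$$

Hence $\nu I\preceq\nabla^2Q\preceq5I$. Since $Y\ge\mu$, we also have

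$$\|H(w)-H(w')\|\le\varepsilon C_0\mu^\alpha\min\{2,\|w-w'\|/\mu\}\le\|w-w'\|^\alpha .$$

The noise has norm $\sqrt2$, and $\nabla J(0)=0$. All the assumptions therefore hold with the stated constants.

**Step 2: the block coordinates.** With probability at least $1-\binom n2/n^2\ge1/2$, the sampled indices $j_1,\dots,j_n$ are distinct. We work on this event.

For the standard method, we claim that the $y$-coordinate stays zero and that every block of $x_i/\mu$ is either $0$ or

$$\pm\big((1-2\mu)^t,(1-4\mu)^t\big)\quad\text{for some integer } t\ge0.$$

Indeed, $0\le1-4\mu\le(1-2\mu)^2$, so all these points lie outside the support of $b$. The third term of (16) then has zero gradient, and the claim follows by induction.

For the momentum method, a block that has not been sampled stays at zero with zero momentum, since $b$ vanishes near the origin. By (5), block $j_i$ of $\psi_i$ equals $\varsigma_i\mu(1-\beta')\mathbf 1$, and block $j_i$ of $w_i$ equals $\varsigma_i\mu(1-\beta)\mathbf 1$.

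Block $j_n$ of $x_n$ equals $\varsigma_n\mu\mathbf 1$. This block therefore contributes $2\beta^2\mu^2$ to $\|w_n-x_n\|^2$, which proves the theorem when $N<\mu^{-1-\alpha}$.

**Step 3: the last coordinate.** Let $N\ge\mu^{-1-\alpha}$. By Step 2, the factor $\Xi(u/\mu)$ equals $1$ at $\psi_i$ for every $1\le i\le n$. Let $\eta_i$ and $v_i$ be the $y$-coordinates of $z_i/Y$ and $\mu m_i/Y$. Then $\eta_1=v_1=0$ and, for $1\le i<n$,

$$\eta^+=\eta-\frac{\varphi(\eta+\beta'v)}N,\qquad v^+=\beta v+\frac{\varphi(\eta+\beta'v)}N,\qquad \varphi(t)=2t-\varepsilon\cos t .$$

Put $\xi=5/((1-\beta)N)$. Since $N\ge1/\mu$, we may assume $\xi\le\varepsilon/32$.

By induction, $|\eta|\le1$ and $|v|\le\xi$. Indeed, these bounds give $|\varphi(\eta+\beta'v)|\le5$, hence $|v^+|\le\xi$ and $|\eta^+-\eta|\le\xi$. Moreover, when $|\eta|\ge1/2$ the step moves $\eta$ towards zero.

If $\eta\le\varepsilon/8$, then, since $\varphi$ is increasing,

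$$\varphi(\eta+\beta'v)\le\varphi(\varepsilon/6)\le-\varepsilon/2,$$

so $\eta^+\ge\eta+\varepsilon/(2N)$. Otherwise $\eta^+\ge\varepsilon/8-\xi$. It follows that

$$\eta_n\ge\min\Big\{\frac{\varepsilon(n-1)}{2N},\ \frac\varepsilon8-\xi\Big\}=\frac\varepsilon8-\xi,$$

where we used $n\ge N\ge2$. The $y$-coordinate of $w_n$ is $Y(\eta_n+\beta v_n)\ge\varepsilon Y/16$. Therefore

$$\|w_n-x_n\|^2\ge2\beta^2\mu^2+(\varepsilon/16)^2\mu^{3+\alpha}N .\qquad ∎$$

## Appendix D. Proof of Theorem 3

Put $(\lambda_1,\lambda_2)=(1,4)$ and $(s_1,s_2)=(-a,a)$. Then $J_0=\sum_{j=1}^2F_j(u_j,y)$, where

$$F_j(u,y)=\tfrac12\lambda_ju^2+s_jyu^4+(by^2-ay/5)u^6 .$$

The noise in coordinate $u_j$ is $\pm\sqrt{\lambda_j}$, and there is no noise in coordinate $y$.

**Step 1: convexity and minimizers.** For $|u|,|y|\le8$ and $a\le1$,

$$\partial_{uu}F_j\ge1-Ca,\qquad |\partial_{uy}F_j|\le Ca|u|^3,\qquad \partial_{yy}F_j\ge au^6,$$

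with $C$ absolute. For small $a$, the Hessian of $F_j$ has nonnegative diagonal and determinant. Thus $J_0$ is convex on $\|w\|\le8$.

Let $\mathcal B=[-3,3]^2\times[-4,4]$, which lies inside $\|w\|<6$. We fix $a$ small enough that, on $\mathcal B$, we also have

$$|\partial_{u_j}J_0-\lambda_ju_j|\le|u_j|/4,\qquad |\partial_yJ_0|\le1/2.\tag{17}$$

The Hessian of $\omega(\|w\|/3)$ is positive semidefinite everywhere and positive definite on the compact shell $7\le\|w\|\le8$. A large $L$ therefore makes (7) convex on $\mathbb R^3$. Its derivatives of positive order are bounded by construction.

On $\mathcal B$ the risk equals $J_0+\omega(y)$. By (17), its stationary points there are exactly those with $u_1=u_2=0$ and $|y|\le2$. This segment lies in the interior of $\mathcal B$, and the set of minimizers is convex. Part (a) follows.

**Step 2: confinement and moments.** Write $z=(Z_1,Z_2,\eta)$ and $\psi=(X_1,X_2,\psi_y)$. As long as the previous points $\psi_i$ lie in $\mathcal B$, the gradients and $m$ are bounded. The steps of $z$, and the difference $\psi-z$, are then $O(\mu)$.

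By (17), for small $\mu$ the step moves $Z_j$ towards zero whenever $|Z_j|\ge2$, for either sign of the noise. It also moves $\eta$ towards zero whenever $|\eta|\ge7/2$. By induction, at all times

$$|Z_j|\le5/2,\qquad |\eta|\le15/4,\qquad \psi\in\mathcal B,\qquad \|m\|\le C.$$

Fix $j$ and drop it from the notation. In the scalar formulas below, $m$ and $g$ denote $u_j$-components, and $f=\mathbb E_ig$. By (17), $Xf\ge X^2/2$, and hence $Zf\ge Z^2/2-C\mu$. Taylor's formula and Young's inequality give

$$\mathbb E_i(Z^+)^{10}\le Z^{10}-5\mu Z^{10}+C\mu^2(Z^8+\mu^8)\le(1-\mu)Z^{10}+C\mu^6.$$

Put $r=(Z_1^2+Z_2^2+\mu)^{1/2}$. We conclude that

$$\sup_i\mathbb E\,r_i^{10}\le C\mu^5.\tag{18}$$

We write $O_p$ for a quantity bounded in absolute value by $Cr^p$. Thus $Z=O_1$, $\mu=O_2$ and $Z^+-Z=O_2$. Note also that $r$ is bounded.

**Step 3: moment relations.** We have $g=f\pm\sqrt\lambda$ with equally likely signs, and

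$$f=\lambda Z+\lambda\beta'\mu m+4s\eta Z^3+O_4.$$

Hence $\mathbb E_ig^2=\lambda+f^2$, $\mathbb E_ig^3=3\lambda f+f^3$ and $\mathbb E_ig^4=\lambda^2+O_2$.

Let $\mathcal DG=\mathbb E_iG^+-G$. Expanding $Z^+=Z-\mu g$ and $m^+=\beta m+g$ gives the following identities, each up to an error $O_9$:

$$\begin{aligned}
\mathcal D(\mu^2Z^2)&=-2\lambda\mu^3Z^2+\lambda\mu^4,\\
\mathcal D(\mu Z^4)&=-4\lambda\mu^2Z^4+6\lambda\mu^3Z^2,\\
\mathcal D(Z^6)&=-6\lambda\mu Z^6+15\lambda\mu^2Z^4,\\
\mathcal D(\mu^3Zm)&=-(1-\beta)\mu^3Zm+\lambda\mu^3Z^2-\lambda\mu^4,\\
\mathcal D(\mu^2Z^3m)&=-(1-\beta)\mu^2Z^3m+\lambda\mu^2Z^4-3\lambda\mu^3Z^2,\\
\mathcal D(\mu^3Z^2m^2)&=-(1-\beta^2)\mu^3Z^2m^2+\lambda\mu^3Z^2,\\
\mathcal D(\mu Z^2)&=-2\lambda\mu^2Z^2-2\lambda\beta'\mu^3Zm-8s\eta\mu^2Z^4+\lambda\mu^3+\lambda^2\mu^3Z^2,\\
\mathcal D(Z^4)&=-4\lambda\mu Z^4-4\lambda\beta'\mu^2Z^3m-16s\eta\mu Z^6+6\lambda\mu^2Z^2\\
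&\qquad+6\lambda^2\mu^2Z^4-12\lambda^2\mu^3Z^2+\lambda^2\mu^4 .
\end{aligned}\tag{19}$$

Put $\Omega=\mu\,\omega'(\psi_y)$, so that $|\Omega|\le\mu$. The last coordinate satisfies

$$\eta^+-\eta=-\mu\sum_j\big[s_jX_j^4+(2b\eta-a/5)Z_j^6\big]-\mu\nu\eta-\Omega+O_9.\tag{20}$$

In particular, $\eta^+-\eta=-\Omega+O_6$. The three monomials $\mu^2Z^2$, $\mu Z^4$ and $Z^6$ are $O_6$. If $\pi$ is any one of them, then

$$\mathcal D(\eta\pi)=\eta\,\mathcal D\pi+O_{12}+\Omega\,O_6.\tag{21}$$

Call $G$ a *corrector* if it is a linear combination, over $j=1,2$, of the eight monomials on the left of (19) and of $\eta$ times the first three. The coefficients may depend only on $\beta$ and the variant. Every corrector satisfies

$$G=O_4,\qquad G^+-G=O_5,\qquad G_0=0.$$

Write $A\simeq B$ if $A-B=\mathcal DG+O_9+\Omega\,O_6$ for some corrector $G$.

We now solve (19) from top to bottom. The first three lines give

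$$\mu^3Z^2\simeq\tfrac12\mu^4,\qquad \mu^2Z^4\simeq\tfrac34\mu^4,\qquad \mu Z^6\simeq\tfrac{15}8\mu^4 .$$

By (21), these three relations remain valid after multiplication by $\eta$. The next three lines give

$$\mu^3Zm\simeq-\frac{\lambda\mu^4}{2(1-\beta)},\qquad \mu^2Z^3m\simeq-\frac{3\lambda\mu^4}{4(1-\beta)},\qquad \mu^3Z^2m^2\simeq\frac{\lambda\mu^4}{2(1-\beta^2)}.$$

With $q=\beta'/(1-\beta)$, the last two lines give

$$\mu^2Z^2\simeq\frac{\mu^3}2+\mu^4\Big(\frac{\lambda q}2+\frac\lambda4-\frac{3s\eta}\lambda\Big),\qquad
\mu Z^4\simeq\frac{3\mu^3}4+\mu^4\Big(\frac{3\lambda q}2+\frac\lambda4-\frac{12s\eta}\lambda\Big).$$

Since $\mu X^4=\mu Z^4+4\beta'\mu^2Z^3m+6\beta'^2\mu^3Z^2m^2+O_9$, definition (8) yields

$$\mu X^4\simeq\frac{3\mu^3}4+\mu^4\Big(\frac\lambda4-\frac{3\lambda\tau}2-\frac{12s\eta}\lambda\Big).$$

Now $\sum_js_j=0$, $\sum_js_j\lambda_j=3a$ and $\sum_js_j^2/\lambda_j=5a^2/4$. Consequently,

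$$\begin{aligned}
\mu\sum_j\big[s_jX_j^4+(2b\eta-a/5)Z_j^6\big]
&\simeq\mu^4\Big[\frac{3a}4-\frac{9a\tau}2-15a^2\eta+\frac{15}4\Big(2b\eta-\frac a5\Big)\Big]\\
&=k\mu^4(\eta-\tau).
\end{aligned}$$

By (20), there is therefore a corrector $G$ such that

$$\mathcal D(\eta+G)=-k\mu^4(\eta-\tau)-\mu\nu\eta-\Omega+O_9+\Omega\,O_6.\tag{22}$$

**Step 4: comparison with $\bar y$.** Put $\ell=k\mu^4+\mu\nu$, so that $k\mu^4\le\ell\le(k+1)\mu^4$. The sequence in the theorem satisfies

$$\bar y^+=(1-\ell)\bar y+k\mu^4\tau,\qquad \bar y_0=0,\qquad 0\le\bar y\le\tau\le3/2.$$

Let $E=\eta+G-\bar y$. This variable is bounded, and $E_0=0$. From (20) and (22),

$$\mathcal DE=-\ell E-\Omega+O_9+\Omega\,O_6,\qquad E^+-E=-\Omega+O_5 .$$

Since $|\Omega|\le\mu\le r^2$, it follows that

$$\mathbb E_i(E^+)^2\le(1-2\ell)E^2-2E\Omega+C|\Omega|r^2+Cr^9 .$$

If $\Omega\ne0$, then $|\psi_y|>2$ and $\Omega$ has the sign of $\psi_y$. Because $E=\psi_y-\bar y+O_2$, we get $E\Omega\ge|\Omega|(1/2-Cr^2)$.

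The two terms containing $\Omega$ thus sum to at most $|\Omega|(C_1r^2-1)$, for some constant $C_1$. This is nonpositive when $C_1r^2\le1$. Otherwise $r$ is bounded below by a positive constant, and the expression is at most $Cr^9$.

Taking expectations and using (18), we obtain

$$\mathbb E\,E_{i+1}^2\le(1-2k\mu^4)\,\mathbb E\,E_i^2+C\mu^{9/2}.$$

Hence $\sup_i\mathbb E\,E_i^2\le C\sqrt\mu$. Finally,

$$\|w-(0,0,\bar y)\|\le|E|+Cr,$$

and $\mathbb E\,r^2\le C\mu$ by (18). This proves part (b). ∎
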